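# The Likelihood Landscape of Truncated Cox Regression Under an Unrestricted Baseline Hazard

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival models are often fitted to samples in which the chance of being recorded depends on the event time. Correcting for this *truncation* makes the Cox likelihood nonconvex. Zilberstein, Anagnostides, Kilic and Sandholm showed that the population loss still has a single stationary point when the baseline hazard is known, and gave two-arm counterexamples when it is not. We ask whether spurious local minima exist when the baseline is left completely free. For two arms we prove that they do not, both under arbitrary truncation without censoring and under arbitrary censoring with one truncation interval. Every stationary point of the joint loss is a global minimum and has the true coefficient. In contrast, every scalar covariate with finitely many values, at least three, admits a design with a suboptimal local minimum that no change of baseline can remove. Such minima also occur for two arms with censoring and two intervals, and for two covariates with one interval.

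## 1 Introduction

A statistical guarantee for maximum likelihood usually concerns the global optimum, while an optimizer usually returns a stationary point. For ordinary Cox regression the two agree, because eliminating the baseline hazard leaves a concave partial likelihood (Cox, 1972). Concavity is lost under *outcome-dependent truncation*, where a patient enters the data with a probability that depends on the event time. Example 1 shows what is at stake.

**Example 1 (Two arms or three doses).** A registry records relapse times and retains each case with a known probability that depends on the time. An analyst with unlimited data fits a Cox model, corrects for the selection, and leaves the baseline unrestricted. If the registry compares treated with untreated patients, our results show that any stationary point of the likelihood has the correct hazard ratio. Now suppose that it compares three equally spaced doses, with a true hazard ratio of 2 per dose. For some group sizes and retention probabilities, the likelihood has a local optimum with a hazard ratio arbitrarily close to 3.

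Truncated Cox likelihoods with an unrestricted baseline go back at least to Finkelstein et al. (1993). They are commonly optimized by *expectation maximization (EM)*, whose convergence guarantees are local (Qin et al., 2011; Rennert and Xie, 2022).

The closest work is Zilberstein et al. (2026), who study the global landscape. For a known baseline, they prove that the true coefficient is the only stationary point of the population loss. For an unknown baseline they give two counterexamples, each with two arms, one interval and no censoring. The first has a spurious local minimum, but its baseline lies in a specially designed one-parameter family. The second has a flat profiled loss over coefficients of the wrong sign, where no baseline attains the infimum. Neither decides whether the unrestricted likelihood has a spurious local minimum. Appendix A discusses other related work.

**Our contributions.** We answer this question for the designs below. The baseline is unrestricted throughout.

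| Covariate | Truncation | Censoring | Spurious local minima |
|---|---|---|---|
| Binary | Arbitrary | None | Never (Theorem 1) |
| Binary | One interval | Arbitrary | Never (Theorem 1) |
| Any three or more real values | Three intervals | None | Possible (Theorem 3) |
| Binary | Two intervals | Same law in both arms | Possible (Theorem 4) |
| Four points in $\mathbb R^2$ | One interval | None | Possible (Theorem 5) |

Our positive result says more than the table. Whenever the baseline is stationary, the derivative of the loss in the coefficient has the sign of the coefficient's error. The baseline need not be globally optimal, and no smoothness is assumed. In particular, the local minimum of Zilberstein et al. disappears once the baseline is freed. Their flat region also stops at zero: over coefficients of the correct sign, the profiled loss is strictly unimodal (Theorem 2). For finite samples, every nondegenerate sequence of solutions to the likelihood equations is consistent (Corollary 2).

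Our negative results give attained local minima that survive optimization over all baselines. Theorems 1 and 3 together give an exact threshold. Without censoring, a finite set of at least two scalar covariate values is free of spurious local minima in every design if and only if it has exactly two elements.

## 2 Preliminaries

The covariate $x\in\mathbb R^d$ takes finitely many values, with probabilities $w_x>0$ in the sampled population. Before selection, the event time $T^*$ has hazard $\lambda_xh(t)$, where $\lambda_x=e^{x^\top\theta}$. We write $H(t)=\int_0^th$. A star on a parameter or density marks its true value.

**Definition 1 (Truncation).** An individual with event time $t$ is retained with known probability $\rho(t)$. Here $\rho$ is measurable and $\mathcal S=\{\rho>0\}$ has positive measure. Under *interval truncation*, $\rho$ equals constants $q_k>0$ on finitely many disjoint intervals and vanishes elsewhere.

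Let $\mathcal H$ consist of all locally integrable $h\ge0$ that are positive on $\mathcal S$ and have $H(\infty)=\infty$. The true baseline $h^*\in\mathcal H$ is positive everywhere. The sampled density of $T^*$ is
$$p_x(t)=\frac{\rho(t)\lambda_xh(t)e^{-\lambda_xH(t)}}{\pi_x},\qquad \pi_x=\int_0^\infty\rho\lambda_xhe^{-\lambda_xH}.$$
We observe $x$, $T=\min(T^*,C)$ and $\delta=\mathbb 1\{T^*\le C\}$.

**Assumption 1 (Independent censoring).** In the sampled population, $C$ is independent of $T^*$ given $x$. Its law does not depend on $(\theta,h)$, and $\mathbb P(\delta=1\mid x)>0$ for every $x$.

Let $P_x$ be the model law of $(T,\delta)$ given $x$. The population negative log-likelihood, shifted to vanish at the truth, and its profile are
$$F(\theta,h)=\sum_xw_x\,\mathrm{KL}(P_x^*\,\|\,P_x),\qquad \widehat F(\theta)=\inf_{h\in\mathcal H}F(\theta,h).$$

**Definition 2 (Stationarity).** A baseline $h$ is *stationary for $\theta$* if $F(\theta,h)<\infty$ and
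$$\frac{d}{d\varepsilon}F\big(\theta,h+\varepsilon(\varphi h+g_0)\big)\Big|_{\varepsilon=0+}\ge0$$
for every bounded $\varphi$ and every integrable $g_0\ge0$ that vanishes on $\mathcal S$. The pair $(\theta,h)$ is a *stationary point* if also $\nabla_\theta F(\theta,h)=0$.

The direction $g_0$ matters only when $h$ vanishes somewhere outside $\mathcal S$. The time change $t\mapsto H^*(t)$ preserves $F$, stationarity and interval truncation, so we assume $h^*\equiv1$.

## 3 Main results

In this section $x\in\{0,1\}$, and we write $\lambda=e^\theta$, so that $\lambda_0=1$ and $\lambda_1=\lambda$. With a known baseline, $\partial_\theta F$ has the sign of $\theta-\theta^*$. This cannot hold at every candidate baseline.

**Example 2 (A wrong baseline moves the optimum).** Take $h=2h^*$. Arm 1 is fitted exactly at $\theta=\theta^*-\log2$, and the loss of arm 0 does not depend on $\theta$. So $F(\cdot,h)$ is minimized at the wrong coefficient.

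We must therefore use the stationarity of $h$, although its stationarity equation has no explicit solution in general.

**Proof overview.** We encode stationarity in one absolutely continuous function $M$ that determines the residuals of both arms. An *excursion* of $M$ is a maximal open interval on which $M\neq0$. We then restrict the excursions that can occur. Without censoring, $M$ changes sign at most once, in a direction fixed by $\theta-\theta^*$ (Lemmas 1 and 2). With censoring and one interval, an analogous function never changes sign (Lemmas 3 and 4). In both cases the sign pattern determines the sign of $\partial_\theta F$.

### 3.1 Arbitrary truncation

Assume there is no censoring, and define
$$r_x=w_x(p_x^*-p_x),\qquad M(t)=\int_t^\infty(r_0+\lambda r_1).$$

**Lemma 1 (Stationarity equations).** Let $h$ be stationary for $\theta$. Then $M(0)=0$ and $M\ge0$ almost everywhere outside $\mathcal S$. Almost everywhere,
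$$r_0+r_1=hM,\qquad M'+hM=(1-\lambda)r_1,\qquad M'+\lambda hM=(\lambda-1)r_0.\tag{1}$$
Moreover,
$$\int Mh=0,\qquad \partial_\theta F=\lambda\int Hr_1,\qquad (1-\lambda)\,\partial_\theta F=\lambda\int HMh.\tag{2}$$

Since $H$ is monotone, (2) gives the sign of the derivative as soon as $M$ changes sign only once. The next lemma supplies this, by tying every excursion to a single monotone function.

**Lemma 2 (Ordering of excursions).** Let $\theta,\theta^*>0$ and let $h$ be stationary for $\theta$. There is a constant $c$ such that
$$L(t)=c+\frac{\lambda^*-\lambda}{\lambda^*-1}H(t)$$
is positive somewhere in each positive excursion of $M$, and negative somewhere in each negative excursion. If $r_0=r_1=0$ almost everywhere, then $\theta=\theta^*$.

### 3.2 Arbitrary censoring

Now let $\mathcal S$ be one bounded interval, with $\rho$ constant on it. Hazard accumulated before the interval cancels from $p_x$, so we take the interval to be $(0,\tau)$. Put
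$$v(t)=H(\tau)-H(t),\qquad \eta_x=1-e^{-\lambda_xv},\qquad \gamma_x=\frac{\lambda_x}{e^{\lambda_xv}-1}.$$
The sampled distribution of arm $x$ has hazard $\kappa_x=\lambda_xh/\eta_x$. Its log hazard ratio $s=\log(\kappa_1/\kappa_0)$ has the sign of $\theta$ and tends to zero at $\tau$. A larger coefficient makes it decay faster.

**Lemma 3 (Decay of the sampled hazard ratio).** There is a smooth positive function $\Gamma_\theta(s)$ on $\{0<s<\theta\}$ with $\partial_\theta\Gamma_\theta(s)>0$ such that, for every $\theta>0$ and every baseline,
$$s'=-\kappa_0\,\Gamma_\theta(s)\quad\text{almost everywhere.}$$

Let $y_x(t)=w_x\mathbb P(T\ge t\mid x)$ under the truth. In this subsection we use
$$\nu_x=y_x(\kappa_x^*-\kappa_x),\qquad M(t)=\int_0^t(\gamma_0\nu_0+\gamma_1\nu_1).$$

**Lemma 4 (No sign change).** Let $\theta,\theta^*>0$ and let $h$ be stationary for $\theta$. Then $M\ge0$ if $\theta\ge\theta^*$, and $M\le0$ if $\theta\le\theta^*$. Moreover, $\partial_\theta F=\int_0^\tau\omega Mh$ for a strictly positive function $\omega$.

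### 3.3 Population likelihood landscape

These lemmas give the main theorem.

**Theorem 1 (No spurious stationary points for two arms).** Let $x\in\{0,1\}$ and $\theta^*\in\mathbb R$. Suppose that either

- **(a)** there is no censoring and $\rho$ is arbitrary, or
- **(b)** there is interval truncation with one interval, and the censoring is arbitrary.

If $h$ is stationary for $\theta\ne\theta^*$, then
$$(\theta-\theta^*)\,\partial_\theta F(\theta,h)>0.$$
If $h$ is stationary for $\theta^*$, then $F(\theta^*,h)=0$. Hence every stationary point of $F$ is a global minimizer and has coefficient $\theta^*$.

The inequality can be summed over strata. This covers treatment effects that depend on any number of stratum characteristics.

**Corollary 1 (Stratified comparisons).** Suppose that stratum $j$ has hazard $h_j(t)\exp(x\,u_j^\top\theta)$, where $x\in\{0,1\}$ and the finitely many vectors $u_j$ span $\mathbb R^d$. Let each stratum contain both arms and satisfy (a) or (b). If each $h_j$ is stationary, then $\langle\nabla_\theta F,\theta-\theta^*\rangle>0$ for all $\theta\ne\theta^*$.

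To describe the profile, we need optimal baselines to exist. The next lemma reduces this to a finite-dimensional question, for covariates in any dimension.

Assume interval truncation. Assume also that $C$ takes finitely many values and that $\mathbb P(C=\infty\mid x)>0$ for all $x$. Cut the time axis into *cells* at the interval endpoints and the censoring values. Let $z=(z_I)$ list the *increments* $z_I=\int_Ih$ over the bounded cells. They range over
$$\mathcal Z=\{z:\ z_I>0\text{ for retained cells},\ z_I\ge0\text{ for the other cells}\}.$$

**Lemma 5 (Reduction to increments).** Under these assumptions, $F(\theta,\cdot)$ attains its minimum over the baselines with increments $z$. The minimum $G(\theta,z)$ is finite and continuous on $\mathbb R^d\times\mathcal Z$.

**Theorem 2 (Unimodality of the profiled loss).** Consider two arms with interval truncation, no censoring and $\theta^*>0$. For every $\theta>0$, the infimum defining $\widehat F(\theta)$ is attained. The profile is strictly decreasing on $(0,\theta^*]$ and strictly increasing on $[\theta^*,\infty)$.

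### 3.4 Consequences for local optimization

Theorem 1 allows bisection on the coefficient. Given an interval containing $\theta^*$, find any stationary baseline at its midpoint and read off the sign of $\partial_\theta F$. In the setting of Theorem 2, such a baseline exists at every positive midpoint. Accuracy $\varepsilon$ then takes $O(\log(1/\varepsilon))$ exact baseline fits. We do not bound the cost of one fit.

The theorem also has a consequence for samples. Consider two arms with interval truncation and no censoring. Let $H$ have a jump $h_i>0$ at each observed time and a nonnegative increment on each bounded cell outside $\mathcal S$. The empirical loss is
$$F_n=\frac1n\sum_{i=1}^n\Big[-\log(\lambda_{x_i}h_i)+\lambda_{x_i}H(T_i)+\log\pi_{x_i}\Big],$$
where $\pi_x$ is the same function of $(\theta,z)$ as in the population. Its stationary points are the solutions of the first-order conditions under these constraints.

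**Corollary 2 (Consistency of all nondegenerate solutions).** Almost surely, every sequence of stationary points of $F_n$ for which $(\theta_n,z_n)$ stays in a compact subset of $\mathbb R\times\mathcal Z$ satisfies $\theta_n\to\theta^*$.

## 4 Impossibility results for richer designs

We now show that Theorem 1 fails beyond its hypotheses. Our notion of local minimum does not depend on a topology for the baseline.

**Definition 3 (Trap).** A pair $(\theta',h')$ is a *trap* if $\theta'$ has a compact neighborhood $J\not\ni\theta^*$ such that
$$0<F(\theta',h')=\min_{J\times\mathcal H}F<\inf_{\partial J\times\mathcal H}F.$$

No path from a trap to the truth can vary $\theta$ continuously without increasing the loss. All the models below are correctly specified and have an identifiable coefficient.

In the first construction, each of three groups is seen almost entirely in two of three time intervals. Each group then fixes one increment of the cumulative hazard. The three requirements are compatible at two different coefficients.

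**Theorem 3 (Three covariate values).** Let $\mathcal X\subset\mathbb R$ be finite with $|\mathcal X|\ge3$, and let $\theta^*\ne0$. There are positive weights on $\mathcal X$ and a three-interval truncation, with $\rho>0$ almost everywhere, for which the uncensored loss has a trap. If $\mathcal X$ contains three equally spaced values, the trap can be placed arbitrarily close to any coefficient strictly between $\theta^*$ and $2\theta^*$.

With a known baseline, censoring never creates a stationary point (Zilberstein et al., 2026). With an unrestricted baseline it can, so the two cases of Theorem 1 cannot be merged.

**Theorem 4 (Censoring with two intervals).** There is a two-arm model with $\rho=\mathbb 1_{(0,t_1)\cup(t_2,\infty)}$ and the same censoring law in both arms whose loss has a trap.

With two covariates, right truncation alone is enough. The trap attributes the effect to the wrong covariate.

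**Theorem 5 (Two covariates).** Let $x=(\log y,\log(y+1))$ with $y$ uniform on $\{1,2,3,4\}$. Let $\theta^*=(0,1)$, $h^*\equiv1$ and $\rho=\mathbb 1_{(0,\tau)}$, with no censoring. For all small $\tau$ the loss has a trap, and its coefficient tends to $(1,0)$ as $\tau\to0$.

## 5 Conclusions

An unknown baseline does not by itself create spurious local minima in truncated Cox regression. For two arms, the sign property of the known-baseline problem holds at every stationary baseline. It can be destroyed by a third covariate value, by a second covariate, or by censoring combined with a gap in the truncation.

Our traps use very unequal weights or short observation periods, and we do not claim that they are typical. One natural case remains open: a scalar covariate with more than two values under a single truncation interval.

## A Additional related work

Uniqueness of nonparametric maximum likelihood under biased sampling has been studied for known weights (Vardi, 1985), with censoring (Mandel, 2007), and for parametric weights (Gilbert et al., 1999). In those models the weights do not involve the unknown distribution. In the Cox model, the density ratio between the arms is proportional to $e^{-(\lambda-1)H}$, so it depends on the unknown baseline.

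Rennert and Xie (2022) allow subject-specific truncation times. Their EM algorithm converges to a local maximizer, and uniqueness rests on further regularity conditions. Weighted estimators avoid the full likelihood when inclusion probabilities are positive (Tsai, 2009; Mandel et al., 2018). Our traps are therefore obstacles to optimizing the likelihood, and we do not claim that estimation is hard. Efficient algorithms for truncated Gaussian linear regression are given by Daskalakis et al. (2019) and Kouridakis et al. (2026).

The interval model and the form of the sign property come from Zilberstein et al. (2026). Deducing the sign of an integral from one sign change is classical (Karlin, 1968). Lemma 5 is a constrained form of Breslow's (1972) baseline formula. Corollary 2 follows the usual passage from population to empirical landscapes (Mei et al., 2018). The proof of Theorem 3 uses the multinomial–Poisson transformation (Baker, 1994) and treats the data as a log-bilinear table in the manner of Goodman (1979).

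## B Omitted proofs

We use the following standard facts about relative entropy:

- the chain rule, data processing and Pinsker's inequality;
- lower semicontinuity under convergence in total variation;
- the bounds $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)\le\int(p-q)^2/q$;
- the Donsker–Varadhan inequality $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y$.

We also use that an absolutely continuous function has derivative zero almost everywhere on each level set. Statements about densities and derivatives hold almost everywhere.

### Proof of Lemma 1

Since $\rho\le1$, we have $\int e^{\lambda_xH/2}p_x<\infty$. Finiteness of $F$ and the Donsker–Varadhan inequality give $\int Hp_x^*<\infty$.

Let $g=\varphi h+g_0$. Then $\int_0^t|g|\le C(1+H(t))$, which justifies differentiation under the integral and Fubini's theorem. The derivative of $F$ in direction $g$ is
$$\sum_x\int r_x(t)\Big(\lambda_x\int_0^tg-\varphi(t)\Big)dt=\int\varphi\,(hM-r_0-r_1)+\int g_0M.$$
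Stationarity gives $r_0+r_1=hM$, and $M\ge0$ outside $\mathcal S$. The other identities in (1) follow from $M'=-r_0-\lambda r_1$.

Since $\int r_x=0$, we have $M(0)=0$ and $\int Mh=0$. Differentiating in $\theta$ gives $\partial_\theta F=\lambda\int Hr_1$. By Fubini's theorem, $\int H(r_0+\lambda r_1)=\int Mh=0$. Therefore
$$\int HMh=\int H(r_0+r_1)=(1-\lambda)\int Hr_1.\qquad\blacksquare$$

### Proof of Lemma 2

On $\mathcal S$, the residual $r_x$ has the sign of
$$\ell_x=\log(p_x^*/p_x)=-\log h+\lambda_xH-\lambda_x^*t+B_x,\tag{3}$$
where $B_x$ is a constant. Define
$$a=\frac{\lambda-1}{\lambda^*-1},\qquad b=\frac{B_1-B_0}{\lambda^*-1},$$
$$V=e^{-aH-b}-e^{-t},\qquad L=\log a-b+B_0+(1-a)H.$$
This $L$ has the stated form, and $V(\infty)=0$. On $\mathcal S$ we have $\ell_0-\ell_1=(\lambda^*-1)(t-aH-b)$, and hence
$$\operatorname{sign}V=\operatorname{sign}(\ell_0-\ell_1),\qquad V'=e^{-t}\big(1-e^{L-\ell_0}\big).\tag{4}$$

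Let $(\alpha,\beta)$ be an excursion with sign $\sigma\in\{+1,-1\}$. Suppose that $\sigma L\le0$ throughout it. Since $M(\alpha)=0$, we have $\sigma M'>0$ on a subset of positive measure. Choose a point $t_1$ in this subset at which (1) holds. There $\sigma r_0>0>\sigma r_1$, so $t_1\in\mathcal S$ and $\sigma V(t_1)>0$.

We claim that wherever $\sigma V>0$ in the excursion, we have $\sigma V'>0$ and $\sigma r_0\ge0$.

- On $\mathcal S$, we have $\sigma\ell_0>\sigma\ell_1$ by (4). One of these two numbers is positive, because $\sigma(r_0+r_1)=\sigma hM>0$. Thus $\sigma\ell_0>0\ge\sigma L$, and (4) gives the claim.
- Outside $\mathcal S$, both residuals vanish. Lemma 1 forces $h=0$ and $\sigma=+1$, so $V'=e^{-t}>0$.

It follows that $\sigma V$ is positive and increasing on $[t_1,\beta)$. By (1), $\sigma e^{\lambda H}M$ is nondecreasing there. If $\beta<\infty$, this contradicts $M(\beta)=0$. If $\beta=\infty$, it contradicts $V(\infty)=0$.

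Finally, suppose $r_0=r_1=0$. Then $V=0$ on $\mathcal S$, so $V'=0$ there. By (4), $L=\ell_0=0$ on $\mathcal S$. Hence $L'=(1-a)h=0$ on $\mathcal S$, which gives $a=1$. $\blacksquare$

### Proof of Lemma 3

As a function of $(v,\theta)$, the log hazard ratio is $s=\log(\lambda\eta_0/\eta_1)$. It satisfies $\partial_vs=\gamma_0-\gamma_1>0$ and maps $v\in(0,\infty)$ onto $(0,\theta)$. Since $v'=-h=-\kappa_0\eta_0$, the differential equation holds with
$$\Gamma_\theta(s)=\eta_0(\gamma_0-\gamma_1).$$

Put $\Delta=\lambda-1$ and $m=\Delta\eta_0$. Using $\gamma_x=\lambda_x/\eta_x-\lambda_x$, we get $\Gamma_\theta(s)=m+1-e^s$. Also,
$$e^{-s}=\frac{1-(1-\eta_0)^\lambda}{\lambda\eta_0}=\int_0^1\Big(1-\frac{mu}{\Delta}\Big)^{\Delta}du.$$
The integrand has negative derivative in $m$. It has positive derivative in $\Delta$, because $\log(1-y)+y/(1-y)>0$ for $0<y<1$. At fixed $s$, implicit differentiation therefore gives $\partial_\theta m>0$. $\blacksquare$

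### Proof of Lemma 4

*Stationarity equations.* This step holds for all real $\theta$ and $\theta^*$. The usual hazard form of the censored likelihood gives
$$F=\sum_x\int_0^\tau y_x\big[\kappa_x^*\log(\kappa_x^*/\kappa_x)-\kappa_x^*+\kappa_x\big].$$
Since $\int y_x\kappa_x^*\le1$ and $F<\infty$, each $\nu_x$ is integrable. In direction $\varphi h$, the derivative of $\log\kappa_x(t)$ is $\varphi(t)-\gamma_x(t)\int_t^\tau\varphi h$. This is bounded, because $\gamma_x\le1/v$. By Fubini's theorem, the derivative of $F$ is $\int\varphi\,(hM-\nu_0-\nu_1)$.

Using $\eta_x'=-\gamma_xh\eta_x$, we obtain
$$\nu_0+\nu_1=hM,\qquad(\eta_0M)'=-\eta_0(\gamma_0-\gamma_1)\nu_1,\qquad(\eta_1M)'=\eta_1(\gamma_0-\gamma_1)\nu_0.\tag{5}$$
As $t\to\tau$, dominated convergence gives
$$|v(t)M(t)|\le\int_0^t\frac{v(t)}{v(u)}\big(|\nu_0|+|\nu_1|\big)du\longrightarrow0.$$
So $\eta_0M$ and $\eta_1M$ tend to zero at both ends of every excursion.

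Let $\tau'=\sup\{t:y_0y_1>0\}$, which is positive by Assumption 1. On $(\tau',\tau)$ one of the $\nu_x$ vanishes, so (5) and the limit at $\tau$ give $M=0$ there. Every excursion thus lies in $(0,\tau')$. On that interval $\nu_x$ has the sign of $\ell_x=\log(\kappa_x^*/\kappa_x)$, and $\ell_0-\ell_1=s-s^*$.

*The sign of $M$.* Let $\theta,\theta^*>0$. Suppose that an excursion has sign $\sigma$ with $\sigma(\theta-\theta^*)\le0$. At some point $t_1$ in it, $\sigma(\eta_0M)'>0$ and (5) holds. Then $\sigma\nu_1<0<\sigma\nu_0$, so $\sigma(s-s^*)>0$ at $t_1$.

As long as $\sigma(s-s^*)>0$, we have $\sigma\ell_0>\sigma\ell_1$. Together with $\sigma(\nu_0+\nu_1)>0$, this gives $\sigma(\kappa_0^*-\kappa_0)>0$. Both $s$ and $s^*$ then lie in $(0,\vartheta)$, where $\vartheta=\min(\theta,\theta^*)$. Set $V=\int_{s^*}^sdu/\Gamma_\vartheta(u)$. By Lemma 3,
$$\sigma V'=\sigma\Big[\kappa_0^*\frac{\Gamma_{\theta^*}(s^*)}{\Gamma_\vartheta(s^*)}-\kappa_0\frac{\Gamma_\theta(s)}{\Gamma_\vartheta(s)}\Big]\ge\sigma(\kappa_0^*-\kappa_0)>0.$$
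Hence $s-s^*$ cannot return to zero within the excursion. So $\sigma\nu_0>0$ after $t_1$, and $\sigma\eta_1M$ increases until the excursion ends. This contradicts its limit of zero.

*The derivative.* We have $\partial_\theta\log\kappa_1=1-v\gamma_1\in(0,1)$. Define
$$Q=\frac{1-v\gamma_1}{\eta_0(\gamma_0-\gamma_1)}>0.$$
Regard $U=\log(e^v-1)$ as a function of $(s,\theta)$. Implicit differentiation gives $\partial_sU=1/\Gamma_\theta$ and $\partial_\theta U=-Q$. Equality of mixed derivatives and Lemma 3 give $\partial_sQ>0$. So $\partial_vQ>0$, and $Q$ is bounded on $(0,\tau)$. By (5) and integration by parts,
$$\partial_\theta F=-\int_0^\tau(1-v\gamma_1)\nu_1=\int_0^\tau Q\,(\eta_0M)'=\int_0^\tau(\eta_0\,\partial_vQ)\,Mh.\tag{6}$$
The first equality in (6) holds for every $\theta$. $\blacksquare$

### Proof of Theorem 1

Swapping the arms maps $(\theta,h)$ to $(-\theta,e^\theta h)$. At a stationary baseline this only changes the sign of $\partial_\theta F$, because the derivative in direction $h$ vanishes. We may therefore assume that $\theta^*>0$, or that $\theta\le\theta^*=0$.

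**Case (a).** We first record two observations for $\lambda\ne1$.

1. If $Mh=0$ almost everywhere, then $M=M'=0$ on $\mathcal S$. By (1), $r_0=r_1=0$.
2. Otherwise $Mh$ takes both signs, by (2). Suppose all positive excursions precede some time $t_0$ and all negative excursions follow it. Then $\int HMh=\int(H-H(t_0))Mh<0$. The inequality is strict because $h=0$ on $\{H=H(t_0)\}$. The opposite order gives the opposite sign.

*Both coefficients positive.* If $\theta>\theta^*$, the function $L$ of Lemma 2 is nonincreasing, so positive excursions precede negative ones. Lemma 2 also rules out $r_0=r_1=0$. Thus $\int HMh<0$, and (2) gives $\partial_\theta F>0$. If $\theta<\theta^*$, the order and the sign are reversed. If $\theta=\theta^*$, then $L$ is constant and $M$ cannot take both signs. So $Mh=0$ and $F=0$.

*The case $\theta<0\le\theta^*$.* By (3), $\ell_1-\ell_0$ is the restriction to $\mathcal S$ of a nonincreasing function whose derivative is negative on $\mathcal S$. In particular, the residuals do not both vanish identically.

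A negative excursion contains a point with $M'<0$. There $r_1<0<r_0$ by (1), so $\ell_1<\ell_0$ from that point on. In the rest of the excursion $r_0+r_1<0$, and hence $r_1<0$. By (1), $e^HM$ decreases, so the excursion never ends. Positive excursions therefore precede negative ones. This gives $\int HMh<0$ and $\partial_\theta F<0$.

*The case $\theta=0$.* Now $M'+hM=0$, so $M=0$ and $r_0=-r_1$. On $\mathcal S$, the residual $r_1$ then has the sign of $\ell_1-\ell_0$. If $\theta^*=0$, this difference vanishes and $F=0$. If $\theta^*>0$, it is strictly decreasing. Since $\int r_1=0$, the residual changes sign once, from positive to negative. So $\partial_\theta F=\int Hr_1<0$.

**Case (b).** If the interval is unbounded, then $\kappa_x=\lambda_xh$ and stationarity reads $\nu_0+\nu_1=0$. So $\nu_1$ has the sign of $\theta^*-\theta$ where $y_0y_1>0$, and it vanishes elsewhere. Both claims follow, using $\partial_\theta F=-\int\nu_1$. Now let the interval be bounded.

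*Both coefficients positive.* If $M\equiv0$, then (5) gives $\nu_0=\nu_1=0$ and $F=0$. In that case $s=s^*$ and $\kappa_0=\kappa_0^*$ on $(0,\tau')$, so Lemma 3 forces $\theta=\theta^*$. Both claims now follow from Lemma 4.

*The case $\theta<0\le\theta^*$.* Here $s<s^*$, so $\ell_1>\ell_0$. Thus $\nu_1>0$ on any positive excursion and $\nu_0<0$ on any negative one. By (5), one of the functions $\eta_xM$ would be strictly monotone on the excursion, which is impossible. So $M\equiv0$ and $\nu_0=\nu_1=0$, contradicting $\ell_1>\ell_0$. No baseline is stationary in this case.

*The case $\theta=0$.* By (5), $M=0$ and $\nu_0=-\nu_1$. If $\theta^*=0$, both vanish and $F=0$. If $\theta^*>0$, then $\nu_1$ is positive on $(0,\tau')$ and zero afterwards. The first equality in (6) gives $\partial_\theta F<0$. $\blacksquare$

### Proof of Corollary 1

The loss is a positive combination of two-arm losses $F_j(u_j^\top\theta,h_j)$. The inner product is the same combination of the terms $u_j^\top(\theta-\theta^*)\,\partial_1F_j$. By Theorem 1, each term is nonnegative, and it is positive unless $u_j^\top(\theta-\theta^*)=0$. Since the $u_j$ span $\mathbb R^d$, some term is positive. $\blacksquare$

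### Proof of Lemma 5

Let $f_x(t)$ be the true subdensity of an observed event with covariate $x$ at time $t$, and put $f=\sum_xf_x$. For $t$ in a retained cell $I$, set $A(t)=\sum_x\lambda_x\int_t^{\sup I}f_x$.

The normalizers $\pi_x$, the censored contributions and the values of $H$ at the cuts depend only on $(\theta,z)$. By Fubini's theorem,
$$F(\theta,h)=R(\theta,z)+\sum_{I\text{ retained}}\int_I(Ah-f\log h),\tag{7}$$
where $R$ is smooth on $\mathbb R^d\times\mathcal Z$.

For $\mu>0$, the function $h=f/(A+\mu)$ minimizes $(A+\mu)h-f\log h$ pointwise. The ratio $-A'/f$ lies between $\min_x\lambda_x$ and $\max_x\lambda_x$. So on a bounded cell, $\int_If/(A+\mu)$ decreases strictly from $\infty$ to $0$ as $\mu$ increases. Exactly one $\mu_I>0$ gives the increment $z_I$, and it depends smoothly on $(\theta,z_I)$. The resulting $h$ is the constrained minimizer. The minimum of the integral is smooth, with derivative $-\mu_I$ in $z_I$.

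On a retained unbounded cell, the minimizer is $h=f/A$. There $A=\sum_x\lambda_xf_x/\lambda_x^*$, so $h$ is bounded above and away from zero, locally uniformly in $\theta$. Hence $H(\infty)=\infty$, and the minimum is finite and continuous. On cells outside $\mathcal S$, take $h$ constant. $\blacksquare$

### Proof of Theorem 2

It suffices to show that $F$ attains its infimum on $J\times\mathcal H$ for every compact interval $J\subset(0,\infty)$, including a single point. Indeed, every minimizer has a stationary baseline. By Theorem 1, its coefficient is the point of $J$ closest to $\theta^*$. This gives the strict monotonicity.

Take a minimizing sequence $(\theta_n,h_n)$ with $\theta_n\to\theta$. We may set $h_n=0$ before the first retained interval. The losses are bounded, so every fixed set of positive true probability has model probability bounded away from zero in both arms. Let $\tau=\sup\mathcal S$.

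*Step 1: $H_n(t)$ is bounded for each $t<\tau$.* Fix $t'$ inside the first retained interval. For $t'<t<\tau$,
$$\frac{P_0(T>t')}{P_0(T\le t')}\le\frac{1}{q_1(e^{H(t')}-1)},\qquad\frac{P_1(T>t)\,P_0(T\le t')}{P_0(T>t)\,P_1(T\le t')}\le e^{-(\lambda-1)(H(t)-H(t'))}.$$
Both left sides are bounded away from zero, which proves the claim.

*Step 2: all increments may be taken bounded.* Only the last retained cell $I$ remains, and only when $\tau<\infty$. On that cell $-A'=f_0+\lambda f_1\ge(1+c)f$, for some $c>0$ uniform over $J$. Hence $z_I\le(1+c)^{-1}\log(1+\max A/\mu_I)$. So $\mu_I=O(e^{-(1+c)z_I})$ for large $z_I$.

Let $q$ be the retention probability on $I$. By Step 1,
$$\frac{\partial G}{\partial z_I}=-\mu_I+\sum_x\frac{w_xq\lambda_xe^{-\lambda_xH(\tau)}}{\pi_x}\ge-\mu_I+c'e^{-z_I}$$
for some $c'>0$. This is positive beyond a fixed threshold. Capping $z_I$ at that threshold does not increase $G$. Passing to a subsequence, we may assume that the increments converge.

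*Step 3: the limit lies in $\mathcal Z$.* Suppose that $z_I\to0$ for a retained cell. Its model probability in arm 0 is at most $z_I/\pi_0$, so $\pi_0\to0$. Since $H_n$ is bounded at the cuts, all retained cells must be bounded, and all their increments tend to zero.

Call a maximal run of adjacent retained cells a *block*. Let $\bar p_x$ give each block its true probability in arm $x$, and be proportional to $f$ within each block. Put $\bar F=\sum_xw_x\mathrm{KL}(p_x^*\|\bar p_x)$. Conditional on a block, the two model densities agree up to a uniform factor $1+o(1)$. The best common conditional density is proportional to $f$. The chain rule therefore gives $\liminf F(\theta_n,h_n)\ge\bar F$.

We now construct a baseline with smaller loss. The ratio $\bar p_1/\bar p_0$ is constant on each block and decreases from block to block. Write it as a constant times $e^{-(\lambda-1)u}$, where $u$ is zero on the first block and increases across gaps. Set $h_\varepsilon=\varepsilon e^u\bar p_0/\rho$ on $\mathcal S$, and give each gap an increment equal to the jump of $u$.

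On $\mathcal S$ we then have $H_\varepsilon=u+\varepsilon\psi$, with $\psi$ bounded and strictly increasing. The model densities are proportional to $\bar p_xe^{-\varepsilon\lambda_x\psi}$. Since $\sum_xw_x(p_x^*-\bar p_x)=0$,
$$F(\theta,h_\varepsilon)=\bar F+\varepsilon(\lambda-1)w_1\int\psi\,(p_1^*-\bar p_1)+O(\varepsilon^2).$$
On each block, $p_1^*-\bar p_1$ integrates to zero and changes sign once, from positive to negative. The linear term is therefore negative, contradicting the choice of a minimizing sequence.

So the limit lies in $\mathcal Z$, and Lemma 5 gives a minimizer. $\blacksquare$

### Proof of Corollary 2

The empirical loss has the form (7), with sums in place of integrals. The function $R$ becomes $R_n$, which uses empirical cell frequencies. For $t\in I$, the function $A$ becomes
$$A_n(t)=\frac1n\sum_j\lambda_{x_j}\mathbb 1\{T_j\in I,\ T_j\ge t\}.$$
Put $\mu_{I,n}=\partial R_n/\partial z_I$, and $\mu_{I,n}=0$ on the unbounded cell. Stationarity gives $1/(nh_i)=A_n(T_i)+\mu_{I,n}$ for $T_i\in I$. On cells outside $\mathcal S$, it gives $\mu_{I,n}\ge0$ and $z_{I,n}\mu_{I,n}=0$.

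Work on the event where the empirical distribution functions and arm frequencies converge, and take a subsequence with $(\theta_n,z_n)\to(\theta,z)$. Then $A_n\to A$ and $\partial_\theta A_n\to\partial_\theta A$ uniformly, and $\mu_{I,n}\to\mu_I=\partial R/\partial z_I$.

On a bounded retained cell, $\mu_I\le0$ would give $z_I\ge\int_If/(A+\varepsilon)$ for every $\varepsilon>0$. This is impossible, as these integrals diverge when $\varepsilon\to0$. So $\mu_I>0$ and $z_I=\int_If/(A+\mu_I)$. Take $h=f/(A+\mu_I)$ on the retained cells, with the limiting increments on the others. By (7), $h$ is stationary for $\theta$.

The empirical equation for the coefficient is
$$\partial_\theta R_n+\frac1n\sum_I\sum_{T_i\in I}\frac{\partial_\theta A_n(T_i)}{A_n(T_i)+\mu_{I,n}}=0.$$
The ratios eventually lie in $[0,1]$ and converge locally uniformly in time. In the limit, $\partial_\theta F(\theta,h)=0$. Theorem 1 gives $\theta=\theta^*$. $\blacksquare$

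### A criterion for traps

**Lemma 6.** Assume the setting of Lemma 5, with covariate values that affinely span $\mathbb R^d$. Let $J\not\ni\theta^*$ be compact. Suppose that some set $\{(\theta,h)\in J\times\mathcal H:F<c\}$

1. is nonempty,
2. contains no point with $\theta\in\partial J$, and
3. has its increments in a compact subset of $\mathcal Z$.

Then there is a trap with coefficient in $J$.

*Proof.* By Lemma 5, $F$ attains its minimum on $J\times\mathcal H$. The minimum is below $c$, while $F\ge c$ on $\partial J\times\mathcal H$. It remains to show that the minimum is positive.

If $F(\theta,h)=0$, then $p_x=p_x^*$ for all $x$, because $\mathbb P(C=\infty\mid x)>0$. Any two values $x,x'$ form an uncensored two-arm model with zero loss. Theorem 1(a) gives $(x-x')^\top(\theta-\theta^*)=0$. Hence $\theta=\theta^*\notin J$. $\blacksquare$

### Proof of Theorem 3

*The design.* Replacing $x$ by $-x$ if needed, assume $\theta^*>0$. Choose $x_1>x_2>x_3$ in $\mathcal X$, and write $\lambda_j=e^{\theta x_j}$, $d_1=x_1-x_2$ and $d_3=x_2-x_3$. Fix
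$$0<\xi<\theta^*\min\{d_1/d_3,\,d_3/d_1\},\qquad \tau_1=e^{\xi d_3}-1,\qquad\tau_2=1-e^{-\xi d_1},$$
and put $\theta^\circ=\theta^*+\xi$. Define
$$\Psi(\theta)=\tau_1\frac{\lambda_1^*}{\lambda_1}+\tau_2\frac{\lambda_3^*}{\lambda_3}-(\tau_1+\tau_2)\frac{\lambda_2^*}{\lambda_2}.$$
At $\theta=\theta^*+y$, this is a positive multiple of $\tau_1(e^{-yd_1}-1)+\tau_2(e^{yd_3}-1)$. That expression is strictly convex in $y$ and vanishes at $0$ and $\xi$. So the zeros of $\Psi$ are exactly $\theta^*$ and $\theta^\circ$.

The bound on $\xi$ lets us choose $\omega$ with
$$\lambda_2^*\tau_1\tau_2<\omega<\min\{(\lambda_1^*-\lambda_2^*)\tau_2,\ (\lambda_2^*-\lambda_3^*)\tau_1\}.$$
For a large $N$, let $I_1,I_2,I_3$ be the consecutive intervals starting at $t_1=0$, $t_2=N\tau_1$ and $t_3=N(\tau_1+\tau_2)$. The last is unbounded.

Choose positive $a_j$ and $q_k$ such that $a_jq_ke^{-\lambda_j^*t_k}=e^{NW_{jk}}$, where
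$$W=\begin{pmatrix}\omega+(\lambda_1^*-\lambda_2^*)\tau_1&0&\omega-(\lambda_1^*-\lambda_2^*)\tau_2\\0&-\omega&0\\\omega-(\lambda_2^*-\lambda_3^*)\tau_1&0&\omega+(\lambda_2^*-\lambda_3^*)\tau_2\end{pmatrix}.$$
This is possible because the middle row and column can be prescribed freely, and they force the displayed corners. Rescale the $q_k$ and $a_j$ in opposite directions so that $\max_kq_k=1$. The negative entries of $W$ are exactly $(1,3)$, $(2,2)$ and $(3,1)$.

Let $m_j^*=a_j\rho\lambda_j^*e^{-\lambda_j^*t}$, $Z=\sum_j\int m_j^*$ and $w_j=Z^{-1}\int m_j^*$. Write $m_j=b_j\rho\lambda_jhe^{-\lambda_jH}$. Minimizing over the scale factors $b_j>0$ gives
$$ZF(\theta,h)=\min_b\sum_j\int\big[m_j^*\log(m_j^*/m_j)-m_j^*+m_j\big].\tag{8}$$
The integrand is nonnegative.

*A good fit at $\theta^\circ$.* Take $h=\lambda_1^*/\lambda_1$ on $I_1$ and $h=\lambda_3^*/\lambda_3$ afterwards. Set $b_1=a_1$ and $b_2=a_2$. Choose $b_3$ so that $m_3=m_3^*$ on $I_2\cup I_3$. We also have $m_1=m_1^*$ on $I_1$.

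Define $W'$ by $b_jq_ke^{-\lambda_jH(t_k)}=e^{NW'_{jk}}$. Then $W'=W$ at the six nonnegative entries. For the entry $(2,3)$, this is the equation $\Psi(\theta^\circ)=0$. The other three entries are
$$W'_{22}=-\omega+\lambda_2^*\tau_1\tau_2,$$
$$W'_{13}=W_{13}-\lambda_1^*\tau_2\big(e^{\xi(d_1+d_3)}-1\big),\qquad W'_{31}=W_{31}-\lambda_3^*\tau_1\big(1-e^{-\xi(d_1+d_3)}\big),$$
and all three are negative.

On $I_k$, both $m_j^*$ and $m_j$ are exponential, with rates independent of $N$. So entry $(j,k)$ contributes
$$O\big(e^{NW_{jk}}(1+N|W_{jk}-W'_{jk}|)+e^{NW'_{jk}}\big)$$
to (8). The two positive entries are fitted exactly and contribute nothing. Hence $ZF(\theta^\circ,h)<C$, for a constant $C$ independent of $N$.

If $\mathcal X$ has further values, give them weights $a_j$ so small that this inequality persists. This is possible because their divergences at this baseline are finite.

*A barrier.* Let $J\not\ni\theta^*$ be any compact interval with $\theta^\circ$ in its interior. Suppose that $\theta\in J$ and $ZF(\theta,h)<C$, with $h$ arbitrary and $b$ optimal in (8). All constants below are independent of $N$ and $h$.

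For large $N$, each of the six nonnegative entries has true mass at least $1/2$. Data processing in (8) shows that its model mass is within a constant factor of its true mass. Let $z_1,z_2$ be the increments of $H$ on $I_1,I_2$. Put $\beta_k=\log\min(1,z_k)$ for $k=1,2$, and $\beta_3=0$. Up to constant factors, the model mass of entry $(j,k)$ is $b_jq_ke^{-\lambda_jH(t_k)+\beta_k}$.

Comparing the two nonnegative entries in each row gives
$$\begin{aligned}\lambda_3z_2+\beta_2&=N\lambda_3^*\tau_2+O(1),\\ \lambda_1z_1+\beta_1-\beta_2&=N\lambda_1^*\tau_1+O(1),\\ \lambda_2(z_1+z_2)+\beta_1&=N\lambda_2^*(\tau_1+\tau_2)+O(1).\end{aligned}$$
For large $N$, the first equation forces $\beta_2=0$, and the second then forces $\beta_1=0$. So $z_1$ and $z_2$ lie between positive multiples of $N$. Eliminating them gives $\Psi(\theta)=O(1/N)$, which excludes $\theta\in\partial J$ for large $N$.

Lemma 6 gives a trap in $J$. If $d_1=d_3$, then $\xi$ can be any number in $(0,\theta^*)$, and $J$ can be arbitrarily short. $\blacksquare$

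### Proof of Theorem 4

*The design.* We index the coefficient by $\Delta=e^\theta-1$. For $\Delta\ge1$ and $\pi\in[0,1]$, define a density on $(0,1)$ by
$$g_{\Delta,\pi}(u)=\frac1{\Theta(\Delta,\pi)}\begin{cases}(1-\pi u)^\Delta,&u<1/2,\\(\pi(1-u))^\Delta,&u>1/2,\end{cases}$$
$$\Theta(\Delta,\pi)=\int_0^{1/2}\big[(1-\pi u)^\Delta+(\pi u)^\Delta\big]du.$$
Its value and derivative at zero are $1/\Theta$ and $-\Delta\pi/\Theta$.

The function $\Theta(\Delta,1/\Delta)$ equals $1/2$ at $\Delta=1$ and tends to $1-e^{-1/2}<1/2$. It approaches this limit from below. Indeed, $(1-u/\Delta)^\Delta\le e^{-u-u^2/(2\Delta)}$, while $(u/\Delta)^\Delta\le(2\Delta)^{-\Delta}$. The function is therefore not monotone, and it takes the same value at two points $1<\Delta^*<\Delta^\circ$. It is analytic on $(1,\infty)$, so $\Delta^\circ$ has a compact interval neighborhood $J\subset(\Delta^*,\infty)$ containing no other point with that value.

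Let the truth be $\Delta^*$, and choose $t_1<t_2$ by $1-e^{-t_1}=e^{-t_2}=1/(2\Delta^*)$. Measure time by $u=\int_0^tp_0^*$, so that arm 0 is uniform on $(0,1)$. For $\pi\in(0,1]$, consider the baseline with
$$e^{-H}=1-\pi u\ \text{ on the first interval},\qquad e^{-H}=\pi(1-u)\ \text{ on the second}.$$
It fits arm 0 exactly and gives arm 1 the density $g_{\Delta,\pi}$. The truth has $\pi=1/\Delta^*$.

In both arms, let $C=\infty$ with probability $\varepsilon^5$, and otherwise censor at $u=\varepsilon$. Let $K(\Delta,\pi)$ be the resulting divergence in arm 1.

*A barrier when arm 0 is fitted exactly.* At $(\Delta^\circ,1/\Delta^\circ)$, the density has the true value and derivative at zero. It is thus within $O(\varepsilon^2)$ of the truth on $(0,\varepsilon)$. Its uncensored divergence is finite. The $\chi^2$ bound gives $K(\Delta^\circ,1/\Delta^\circ)=O(\varepsilon^5)$.

On the compact set $\partial J\times[0,1]$, the value and derivative never both match the truth. The density error is therefore $\alpha+\beta u+O(u^2)$, with $|\alpha|+|\beta|$ bounded away from zero. The Hellinger bound gives $K\ge c\varepsilon^3$ on this set for small $\varepsilon$. Fix $\varepsilon$ and a number $K_0$ such that
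$$K(\Delta^\circ,1/\Delta^\circ)<K_0<\inf_{\partial J\times[0,1]}K.$$

*Arbitrary baselines.* The subset of $J\times\mathcal H$ on which $F<w_1K_0$ is nonempty. Take any sequence of points in these subsets with $w_1\to0$. The divergence in arm 0 tends to zero. Since $\mathbb P(C=\infty)>0$, we get $p_0\to p_0^*$ in $L^1$. Pass to a subsequence along which the coefficient tends to some $\Delta\in J$ and $\pi_0\to\pi\in[0,1]$.

For every baseline, $e^{-H(t)}$ equals $1-\pi_0\int_0^tp_0$ on the first interval and $\pi_0\int_t^\infty p_0$ on the second. These functions converge uniformly. The density of arm 1 is proportional to $p_0e^{-(\lambda-1)H}$, so it converges in $L^1$ to $g_{\Delta,\pi}$. Lower semicontinuity gives $K(\Delta,\pi)\le K_0$.

It follows that $\Delta\notin\partial J$. Also $\pi>0$, since $g_{\Delta,0}$ vanishes on the second interval and has infinite divergence. The increments therefore converge to a point of $\mathcal Z$.

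If condition 2 or 3 of Lemma 6 failed for arbitrarily small $w_1$, we could choose such a sequence on $\partial J$, or with increments leaving every compact subset of $\mathcal Z$. Both are impossible. So Lemma 6 applies for small $w_1$. $\blacksquare$

### Proof of Theorem 5

Here $\lambda_y=y^{\theta_1}(y+1)^{\theta_2}$ and $\lambda_y^*=y+1$. The four covariate values lie on a strictly convex curve, so they affinely span $\mathbb R^2$.

*The neighborhood.* At $\theta^\circ=(1,0)$, the two second differences of $(\lambda_1,\dots,\lambda_4)$ vanish. We claim that their Jacobian in $\theta$ is nonsingular. Otherwise some nontrivial combination $\alpha y\log y+\beta y\log(y+1)$ would agree with an affine function at four points. Its second derivative is
$$y^{-1}\big[\alpha+\beta\big(1-(y+1)^{-2}\big)\big],$$
which has at most one positive zero. This contradicts Rolle's theorem.

So in every sufficiently small closed disc $J$ about $\theta^\circ$, the center is the only coefficient for which $\lambda_y$ is affine in $y$. We also take $J$ so small that $\theta^*\notin J$ and $\lambda_{y+1}-\lambda_y\ge1/2$ on $J$.

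*A good fit.* At $\theta^\circ$, take $h(t)=e^{-t}$ on $(0,\tau)$. Up to normalization,
$$\log p_y=-t-y(1-e^{-t})=-(y+1)t+O(\tau^2).$$
So $p_y/p_y^*=1+O(\tau^2)$ and $F=O(\tau^4)$.

*A barrier.* Take any sequence with $\tau\to0$, $\theta\in J$ and $F(\theta,h)<\tau^3$. Let $\alpha$ and $\beta$ now denote the increments of $H$ on the two halves of $(0,\tau)$, and put $z=\alpha+\beta$. At relative hazard $\lambda$, the model log odds of the first half are
$$\psi(\lambda)=\log\frac{e^{\lambda\alpha}-1}{1-e^{-\lambda\beta}}.$$
The true log odds are $(y+1)\tau/2$. Pinsker's inequality therefore gives
$$\psi(\lambda_{y+1})-\psi(\lambda_y)=\tau/2+O(\tau^{3/2}),\qquad y=1,2,3.\tag{9}$$
We also have
$$\psi'(\lambda)=\frac{\alpha}{1-e^{-\lambda\alpha}}-\frac{\beta}{e^{\lambda\beta}-1}\ge\frac\alpha2+\frac{\beta}{2+\lambda\beta},$$
so (9) forces $z\to0$. Then $\psi'=z/2+O(z^2)$, and (9) becomes $(\lambda_{y+1}-\lambda_y)\,z/\tau\to1$ for $y=1,2,3$. At every limit point of the coefficients, $\lambda_y$ is thus affine in $y$. Hence $\theta\to\theta^\circ$ and $z/\tau\to1$.

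For small $\tau$, the subset of $J\times\mathcal H$ with $F<\tau^3$ is therefore nonempty, avoids $\partial J$, and has $z\in[\tau/2,2\tau]$. Lemma 6 gives a trap in this subset, and its coefficient tends to $(1,0)$. $\blacksquare$
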